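# Path Tensor-Tensor Products and the Existence of Optimal Multiway Data Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-tensor products allow multiway data to be factored like matrices. Keegan and Newman showed that optimal low-rank representations survive when the underlying transform is a projection, and they proposed studying other non-invertible products. In this work, we determine all real and complex bilinear products for which every tensor has a best rank-$k$ approximation for every $k$. We assume no associativity, commutativity, identity, or transpose. Over $\mathbb C$, the answer is, up to changes of coordinates, a family of *path products* indexed by directed acyclic graphs. Over $\mathbb R$, it consists of their real forms. Projected products come from graphs without arrows. Outside this family, best approximations can fail to exist at every sufficiently large rank. This failure is generic for pseudoinverse products of real transforms that have dependent rows and rank at least three. We further prove that any decomposition into terms with polynomially parametrized cores that always has best approximations computes the border rank of one fixed product. Lastly, for path products in orthonormal coordinates, we give a QR factorization and a polynomial-time compression algorithm. It meets a squared error tolerance within a factor $1+\epsilon$ using $O(D^2/\epsilon^2)$ times the optimal factor storage, where $D$ is the depth of the graph.

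## 1. Introduction

The $\star_{\mathbf M}$-framework treats a third-order tensor as a matrix of tubes and multiplies tubes through an invertible transform $\mathbf M$ [1]. When $\mathbf M$ is unitary, truncating a tensor SVD gives a best low-rank approximation [2]. In contrast, a tensor need not have any best approximation of a given canonical polyadic (CP) rank [3]. In that case, the factors diverge along every minimizing sequence.

Keegan and Newman [4] replaced $\mathbf M$ by $\mathbf Q^H$, where $\mathbf Q$ has orthonormal columns, and proved that the Eckart–Young theorem persists. They noted that other non-invertible transforms, such as framelets [5], are used without an algebraic theory. They proposed extending the framework to arbitrary transforms through the pseudoinverse, and cautioned that some guarantees might be lost.

We study the most basic guarantee. *For which ways of multiplying tubes do best low-rank approximations exist?* One might expect only products that split into independent matrix multiplications in a transform domain. The answer is a strictly larger class, and it can be listed completely.

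### 1.1. Our Contributions

We call a bilinear product *well posed* if best rank-$k$ approximations exist for all tensors, sizes, and $k$.

Our main result, Theorem 4.1, states that a product is well posed exactly when it is equivalent, after complexification in the real case, to a path product. Thus, the existence of minimizers forces an associative algebra to be present, and forces that algebra to be hereditary. The criterion can be tested by solving linear systems. When it fails, limits of rank-$k$ tensors can have rank $(1+\mu)k$ or more, for a fixed $\mu>0$ and all large $k$.

We prove three further results.

- Theorem 4.3 decides which real transforms give a well-posed pseudoinverse product. Generic tall transforms and generic singular positive semidefinite transforms of rank at least three do not.
- Theorem 4.4 allows each term of a decomposition to choose its core from a polynomial family, as in CP and block term decompositions. If such a format is well posed, it is the closure of the format of a single product.
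- Theorem 5.2 gives a compression algorithm for path products in orthonormal coordinates. Its approximation factors do not depend on the tensor dimensions.

### 1.2. Related Work

The closest results assume an algebra from the start. Avron and Mor [6] prove that every commutative, associative, unital, von Neumann regular product of real tubes is a $\star_{\mathbf M}$-product. Mor [7] determines the invertible $\mathbf M$ for which truncation is optimal. Hoyos and Kileel [8] characterize the finite-dimensional $*$-algebras that admit an SVD, and the inner products that give an Eckart–Young theorem. The algebras in these characterizations are all semisimple. We start from an arbitrary bilinear map and ask only that a minimizer exist.

Nonexistence of minimizers is known for particular formats, including CP [3], tensor networks with cycles [9], and some matrix factorizations with fixed supports [10]. Limits of full multilinear rank, which drive our proofs, are also studied in [11, 12].

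Several of our tools are classical. Lemma 2.5(b) is the dimension count behind Roth's removal rule and Miyata's theorem [13, 14]. The adjoint algebra of a bilinear map is treated in [15]. Our passage from idempotents to hereditary algebras follows Small's characterization of semihereditary rings [16]. Theorem 3.3 is a finite-dimensional form of inner-outer factorization for graphs [17]. Algorithm 5.1 is modeled on operator scaling [18] and on the matrix fixed-point equation of [19], which is used in [20] to compute noncommutative rank.

### 1.3. Outline of the Paper

Section 2 sets up general products, and Section 3 introduces path products. Section 4 proves the classification, applies it to associative and pseudoinverse products (Section 4.1), and treats variable cores (Section 4.2). Section 5 presents the algorithm, and Section 6 lists open questions.

## 2. Background

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. All spaces, algebras, and modules are finite-dimensional, and algebras are associative and unital. A tensor $\mathcal A\in\mathbb F^{n_1\times n_2\times n_3}$ has tubes $\mathcal A_{i,j,:}$ and frontal slices $\mathcal A_\ell=\mathcal A_{:,:,\ell}$. We fix $n_3$. The *size*, *rows*, and *columns* of a tensor refer to it as an $n_1\times n_2$ matrix of tubes.

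**Definition 2.1 (tensor-tensor product).** A *product* is a bilinear map $\star:U\times V\to\mathbb F^{n_3}$. For $\mathcal X\in U^{n_1\times k}$ and $\mathcal Y\in V^{k\times n_2}$, set

$$(\mathcal X\star\mathcal Y)_{i,j,:}=\sum_{l=1}^k\mathcal X_{i,l}\star\mathcal Y_{l,j}.$$

Let $\mathfrak B_k=\mathfrak B_k(n_1,n_2)$ be the set of these tensors. The *rank* of $\mathcal A$ is the least $k$ with $\mathcal A\in\mathfrak B_k$, and its *border rank* is the least $k$ with $\mathcal A\in\overline{\mathfrak B_k}$. Either may be infinite. The product is *well posed* if

$$\min_{\mathcal B\in\mathfrak B_k(n_1,n_2)}\|\mathcal A-\mathcal B\|_F$$

is attained for all $\mathcal A,n_1,n_2,k$. Equivalently, every $\mathfrak B_k(n_1,n_2)$ is closed.

The projected product of [4] is $u\star v=\mathbf Q(\mathbf Q^Hu\odot\mathbf Q^Hv)$, where $\odot$ is the Hadamard product.

**Definition 2.2 (concise and equivalent products).** A product is *concise* if $u\star V=0$ implies $u=0$ and $U\star v=0$ implies $v=0$. To *reduce* a product, divide $U$ and $V$ by these annihilators and replace $\mathbb F^{n_3}$ by the span of the values. Two products are *equivalent* if their reductions agree in suitable bases.

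Equivalence preserves well-posedness, so it suffices to study nonzero concise products.

Write elements of $U$ as rows of length $d_1$ and elements of $V$ as columns of length $d_2$. Then $(u\star v)_\ell=u\,\mathcal G_\ell\,v$ for a *structure tensor* $\mathcal G$ of size $d_1\times d_2$. We call a tensor *concise* if its frontal slices have no common nonzero left or right null vector. This is an open condition.

**Definition 2.3 (restriction and direct sum).** A tensor $\mathcal S$ is a *restriction* of $\mathcal T$ if there are matrices $\mathbf L,\mathbf R$ with $\mathcal S_\ell=\mathbf L\mathcal T_\ell\mathbf R$ for all $\ell$. If both matrices are invertible, we write $\mathcal S\cong\mathcal T$. The *direct sum* $\mathcal S\oplus\mathcal T$ has frontal slices $\operatorname{diag}(\mathcal S_\ell,\mathcal T_\ell)$.

The set $\mathfrak B_k$ consists of the restrictions of $\mathcal G^{\oplus k}$. If $\mathcal S$ is concise, then $\mathbf L$ has full row rank and $\mathbf R$ has full column rank. In particular,

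$$\text{a concise restriction of }\mathcal T\text{ of the same size as }\mathcal T\text{ is isomorphic to }\mathcal T.\tag{2.1}$$

**Definition 2.4 (homomorphisms and adjoint algebra).** Let

$$\operatorname{Hom}(\mathcal S,\mathcal T)=\{(\mathbf F,\mathbf G)\mid \mathbf F\mathcal S_\ell=\mathcal T_\ell\mathbf G\text{ for all }\ell\},$$

and let $h(\mathcal S,\mathcal T)$ be its dimension. The *adjoint algebra* of a product is $E=\operatorname{Hom}(\mathcal G,\mathcal G)$, with componentwise multiplication.

The function $h$ is invariant under isomorphism and additive over direct sums in each argument. It is upper semicontinuous because it is the nullity of a matrix.

An element $\phi=(\mathbf F,\mathbf G)\in E$ acts by $u\phi=u\mathbf F$ and $\phi v=\mathbf Gv$, and

$$u\phi\star v=u\star\phi v.\tag{2.2}$$

Thus $U$ is a right $E$-module, $V$ is a left $E$-module, and $\star$ induces a linear map $U\otimes_EV\to\mathbb F^{n_3}$. For a concise product, each of $\mathbf F,\mathbf G$ determines the other, so both modules are faithful.

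**Lemma 2.5 (Block Triangular Tensors).** *Suppose that*

$$\mathcal T_\ell=\begin{bmatrix}\mathcal T'_\ell&\mathcal N_\ell\\0&\mathcal T''_\ell\end{bmatrix}\quad\text{for all }\ell.\tag{2.3}$$

*(a) For every $\mathcal S$, we have $h(\mathcal T,\mathcal S)\le h(\mathcal T',\mathcal S)+h(\mathcal T'',\mathcal S)$.*

*(b) Either $h(\mathcal T'',\mathcal T)<h(\mathcal T'',\mathcal T'\oplus\mathcal T'')$, or $\operatorname{Hom}(\mathcal T,\mathcal T)$ contains an idempotent of the form*

$$\pi=\left(\begin{bmatrix}\mathbf I&*\\0&0\end{bmatrix},\begin{bmatrix}\mathbf I&*\\0&0\end{bmatrix}\right).$$

*Proof.* For (a), taking first block columns maps $\operatorname{Hom}(\mathcal T,\mathcal S)$ to $\operatorname{Hom}(\mathcal T',\mathcal S)$ with kernel $\operatorname{Hom}(\mathcal T'',\mathcal S)$.

For (b), taking second block rows maps $\operatorname{Hom}(\mathcal T'',\mathcal T)$ to $\operatorname{Hom}(\mathcal T'',\mathcal T'')$ with kernel $\operatorname{Hom}(\mathcal T'',\mathcal T')$. If this map is not onto, the strict inequality holds. Otherwise, the first block rows $(\mathbf F,\mathbf G)$ of a preimage of $(\mathbf I,\mathbf I)$ satisfy $\mathbf F\mathcal T''_\ell=\mathcal T'_\ell\mathbf G+\mathcal N_\ell$. We then take $-\mathbf F$ and $-\mathbf G$ for the starred blocks. ∎

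## 3. Path Tensor-Tensor Products

A projected product multiplies $p$ transformed slices independently. We now couple the slices along a graph.

Let $\Gamma$ be a finite directed acyclic graph, with parallel arrows allowed. Number its vertices $1,\dots,p$ so that every arrow $e:i\to j$ has $i<j$. We write $\gamma:i\leadsto j$ for a path, and we include the path of length zero at each vertex. The *depth* $D$ is the largest number of vertices on a path.

For nonnegative integer vectors $\mathbf a,\mathbf c$ of length $p$, let $\Lambda(\mathbf a,\mathbf c)$ be the space of families $X=(X_\gamma)$ with one matrix $X_\gamma\in\mathbb F^{a_i\times c_j}$ for each path $\gamma:i\leadsto j$. Set $\|X\|_F^2=\sum_\gamma\|X_\gamma\|_F^2$.

**Definition 3.1 (path product).** Define $\star_\Gamma:\Lambda(\mathbf a,\mathbf b)\times\Lambda(\mathbf b,\mathbf c)\to\Lambda(\mathbf a,\mathbf c)$ by

$$(X\star_\Gamma Y)_\gamma=\sum_{\gamma=\alpha\beta}X_\alpha Y_\beta,$$

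where the sum runs over all ways to cut $\gamma$ at a vertex. When every $b_j\ge1$, we call this map a *path product*. A *projected path product* is a path product followed by a linear isometry $\mathbf Q:\Lambda(\mathbf a,\mathbf c)\to\mathbb F^{n_3}$.

**Example 3.2 (Three Graphs).**

1. With no arrows and $\mathbf a=\mathbf b=\mathbf c=\mathbf 1$, we recover the low-rank sets of [4].
2. With $n_3$ arrows from $1$ to $2$ and $\mathbf a=(1,0)$, $\mathbf b=(1,1)$, $\mathbf c=(0,1)$, tensors of rank at most $k$ have slices $\mathbf X\mathbf Y_\ell+\mathbf X_\ell\mathbf Y$. The $k$ columns of $\mathbf X$ and the $k$ rows of $\mathbf Y$ are shared by all slices.
3. With the chain $1\to\dots\to p$ and $\mathbf a=\mathbf b=\mathbf c=\mathbf 1$, tubes multiply as upper triangular matrices, that is, as time-varying causal filters.

### 3.1. Equivalent Presentations of Path Products

For a projected path product, the transformed tensor $\mathcal A\times_3\mathbf Q^H$ is an element $A\in\Lambda(n_1\mathbf a,n_2\mathbf c)$. We say that $A$ has *multirank at most* $\boldsymbol\rho$ if $A=X\star_\Gamma Y$ with $X\in\Lambda(n_1\mathbf a,\boldsymbol\rho)$ and $Y\in\Lambda(\boldsymbol\rho,n_2\mathbf c)$. Rank at most $k$ is the case $\boldsymbol\rho=k\mathbf b$.

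Let $\mathbf A_j$ be the vertical stack of the matrices $A_\gamma$ over all paths ending at $j$. Grouping these paths by their last arrow, the columns of $\mathbf A_j$ lie in

$$H_j=\mathbb F^{n_1a_j}\oplus\bigoplus_{e:i\to j}H_i.\tag{3.1}$$

Given subspaces $P_j\subseteq H_j$, set $\widetilde P_j=\{0\}\oplus\bigoplus_{e:i\to j}P_i$. The family is *nested* if $\widetilde P_j\subseteq P_j$ for all $j$. Its *increments* are the numbers $\dim P_j-\dim\widetilde P_j$.

**Theorem 3.3 (QR Factorization).** *An element $A$ has multirank at most $\boldsymbol\rho$ if and only if some nested family with increments at most $\rho_j$ satisfies $\operatorname{range}\mathbf A_j\subseteq P_j$ for all $j$. In that case, $A=X\star_\Gamma Y$ with inner dimensions equal to the increments, where $Y'\mapsto X\star_\Gamma Y'$ is an isometry.*

*Proof.* For $\beta:i\leadsto j$, let $\iota_\beta:H_i\to H_j$ be the isometry that appends $\beta$ to each path. The equation $A=X\star_\Gamma Y$ reads

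$$\mathbf A_j=\sum_{\beta:i\leadsto j}\iota_\beta\mathbf X_iY_\beta.$$

Given a factorization, take $P_j=\widetilde P_j+\operatorname{range}\mathbf X_j$ recursively.

Conversely, let the columns of $\mathbf X_j$ be an orthonormal basis of $P_j\cap\widetilde P_j^\perp$. By induction on $j$ and (3.1), the columns of all $\iota_\beta\mathbf X_i$ with $\beta$ ending at $j$ form an orthonormal basis of $P_j$. This proves the isometry claim, and we take $Y_\beta=(\iota_\beta\mathbf X_i)^H\mathbf A_j$. ∎

### 3.2. Algebraic Properties of Path Products

A module is *projective* if it is a direct summand of a free module. An algebra is *hereditary* if its right ideals are projective. We use two standard facts [21, Sections I.6 and VII.1].

- **(H1)** An algebra is hereditary if and only if all submodules of projective right modules are projective. This holds if and only if its radical is projective as a right module.
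- **(H2)** A complex algebra is hereditary if and only if it is Morita equivalent to the path algebra $\Lambda=\Lambda(\mathbf 1,\mathbf 1)$ of a finite directed acyclic graph.

We call a product *hereditary over $E$* if $E$ is a hereditary algebra, $U$ and $V$ are projective right and left $E$-modules satisfying (2.2), and the induced map $U\otimes_EV\to\mathbb F^{n_3}$ is injective.

**Lemma 3.4 (Hereditary Products Are Path Products).** *Over $\mathbb C$, every path product is hereditary over some algebra, and every product that is hereditary over some algebra is equivalent to a path product.*

*Proof.* Let $\pi_j\in\Lambda$ be the path of length zero at $j$. The projective right $\Lambda$-modules are $\Pi_{\mathbf a}=\bigoplus_j(\pi_j\Lambda)^{a_j}$. We have $\Lambda(\mathbf a,\mathbf c)=\operatorname{Hom}_\Lambda(\Pi_{\mathbf c},\Pi_{\mathbf a})$, and $\star_\Gamma$ is composition.

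The projective generators are the $\Pi_{\mathbf b}$ with every $b_j\ge1$. Hence the algebras Morita equivalent to $\Lambda$ are the algebras $E=\Lambda(\mathbf b,\mathbf b)$. By Morita theory, their projective right and left modules are the spaces $\Lambda(\mathbf a,\mathbf b)$ and $\Lambda(\mathbf b,\mathbf c)$, and composition gives an isomorphism

$$\Lambda(\mathbf a,\mathbf b)\otimes_E\Lambda(\mathbf b,\mathbf c)\cong\Lambda(\mathbf a,\mathbf c).$$

Both claims now follow from (H2). ∎

**Theorem 3.5 (Existence of Best Approximations).** *A real or complex product that is hereditary over some algebra $E$ is well posed.*

*Proof.* Let $M=U^{n_1}$. The space $M\otimes_EV^{n_2}$ embeds linearly in $\mathbb F^{n_1\times n_2\times n_3}$, and $\mathfrak B_k$ is the set of sums of $k$ elements $x\otimes y$.

Because $V^{n_2}$ is projective, it is isomorphic to $E^{1\times r}\pi$ for an idempotent $\pi\in E^{r\times r}$. Then $M\otimes_EV^{n_2}\cong M^{1\times r}\pi$, and $\mathfrak B_k$ consists of the rows $XY\pi$ with $X\in M^{1\times k}$ and $Y\in E^{k\times r}$. Thus an element of $M^{1\times r}\pi$ lies in $\mathfrak B_k$ exactly when its $r$ entries lie in a submodule of $M$ with $k$ generators.

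Grassmannians are compact, so it suffices to show that a limit $P$ of such submodules $P_t$, all of one dimension, again has $k$ generators. The limit is a submodule of $M$, hence projective by (H1). Therefore there are finitely many $x_i\in P$ and $E$-linear maps $f_i:P\to E$ with $x=\sum_ix_if_i(x)$ for all $x\in P$.

Choose $x_{i,t}\in P_t$ with $x_{i,t}\to x_i$. The $E$-linear maps

$$P\to P_t,\qquad x\mapsto\sum_ix_{i,t}f_i(x)$$

converge to the inclusion of $P$ in $M$. They are eventually injective, and then bijective by dimension. Hence $P\cong P_t$ has $k$ generators. ∎

## 4. The Classification of Well-Posed Products

We now show that there are no other examples.

**Theorem 4.1 (Classification).** *Let $\star:U\times V\to\mathbb F^{n_3}$ be a nonzero concise product, and let $d=\max(\dim U,\dim V)$. The following are equivalent.*

*(a) The product is well posed.*

*(b) The set $\mathfrak B_k(n_1,n_2)$ is closed for one triple with $k\ge d^2$ and $n_1,n_2\ge kd$.*

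*(c) The product is hereditary over its adjoint algebra.*

*(d) The product, complexified if $\mathbb F=\mathbb R$, is equivalent to a complex path product.*

*If these conditions fail, then there is $\mu>0$ such that, for all sufficiently large $k$, some tensor of border rank at most $k$ has rank at least $(1+\mu)k$.*

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Theorem 3.5. Steps 1 and 2 show that (b) implies (c). Let $E$ be the adjoint algebra. By padding with zeros, (b) implies that $\mathfrak B_k(kd_1,kd_2)$ is closed.

**Step 1: Null spaces are ranges of idempotents.** Fix any $m$ and any $\mathcal X\in U^{m\times k}$. Set

$$V'=\{v\in V^k\mid\mathcal X\star v=0\},\qquad U'=\{u\in U^{1\times k}\mid u\star V'=0\}.$$

We claim that

$$V'=\pi V^k\quad\text{for an idempotent }\pi\in E^{k\times k}.\tag{4.1}$$

The map $U^{1\times k}\times V^k\to\mathbb F^{n_3}$ has structure tensor $\mathcal G^{\oplus k}$ and adjoint algebra $E^{k\times k}$. Choose a basis of $V^k$ that begins with a basis of $V'$, and a basis of $U^{1\times k}$ that ends with a basis of $U'$. In these bases, the structure tensor $\mathcal T\cong\mathcal G^{\oplus k}$ has the form (2.3).

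Both diagonal blocks are concise. A right null vector of $\mathcal T'$ or a left null vector of $\mathcal T''$ gives a null vector of the concise tensor $\mathcal T$. A left null vector of $\mathcal T'$ annihilates $V'$, so it lies in both $U'$ and the chosen complement of $U'$. A right null vector of $\mathcal T''$ is annihilated by $U'$, which contains the rows of $\mathcal X$, so it lies in both $V'$ and its complement. All these vectors are therefore zero.

Multiplying the first block row by $t\ne0$ and the first block column by $1/t$ replaces $\mathcal N$ by $t\mathcal N$. Letting $t\to0$ gives $\mathcal T'\oplus\mathcal T''\in\overline{\mathfrak B_k}$. By closedness and (2.1), we have $\mathcal T'\oplus\mathcal T''\cong\mathcal T$. The strict inequality in Lemma 2.5(b) is then impossible, and the idempotent supplied by that lemma proves (4.1).

**Step 2: The product is hereditary.** By (4.1), we have $\mathcal X\pi\star v=\mathcal X\star\pi v=0$ for all $v$. Conciseness gives $\mathcal X\pi=0$. Conversely, suppose that $z\in E^k$ and $\mathcal Xz=0$. For every $v\in V$, we have $zv\in V'$, so $\pi zv=zv$. Since $V$ is faithful, $\pi z=z$.

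Thus the map $E^k\to U^m$, $z\mapsto\mathcal Xz$, has kernel $\pi E^k$. Its image is isomorphic to the projective module $(1-\pi)E^k$. Since $\mathcal X$ was arbitrary, every submodule of $U^m$ with $k$ generators is projective.

In particular, $U$ is projective, because $\dim U\le k$. Faithfulness embeds $E$ in $U^{d_1}$ as a right module. Every right ideal has dimension at most $d^2\le k$, so it is projective too. Hence $E$ is hereditary. The same argument for the transposed product shows that $V$ is projective.

Finally, any element of $U\otimes_EV$ can be written as $u\otimes v=\sum_{l\le k}u_l\otimes v_l$. If $u\star v=0$, apply (4.1) with $\mathcal X=u$. Then

$$u\otimes v=u\otimes\pi v=u\pi\otimes v=0.$$

The induced map is injective, which proves (c).

**Step 3: Path products.** Over $\mathbb C$, Lemma 3.4 and Theorem 3.5 show that (c) implies (d) and (d) implies (a).

Over $\mathbb R$, it remains to note that (c) holds for a product exactly when it holds for its complexification. The adjoint algebra, its radical, and $U\otimes_EV$ all commute with complexification. A module $M$ is projective exactly when a chosen surjection $E^r\to M$ has an $E$-linear right inverse. This is a real linear system, which is solvable over $\mathbb R$ exactly when it is solvable over $\mathbb C$. Apply this to $U$, to $V$, and, using (H1), to the radical.

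**Step 4: The gap.** Suppose that the conditions fail, and put $k_0=d^2$. By Step 2, claim (4.1) fails at $k=k_0$ for the product or for its transpose. Transposition preserves ranks, so assume the former.

The construction in Step 1 gives a concise tensor $\mathcal S=\mathcal T'\oplus\mathcal T''$ of border rank at most $k_0$. By Lemma 2.5(b),

$$h(\mathcal T'',\mathcal S)\ge k_0g+1,\qquad\text{where }g=h(\mathcal T'',\mathcal G).$$

The tensor $\mathcal S^{\oplus N}$ has border rank at most $Nk_0$. Suppose that it is a restriction of $\mathcal G^{\oplus(Nk_0+r)}$. By conciseness, $r\ge0$, and the restriction consists of changing bases and deleting $rd_1$ rows and $rd_2$ columns.

Deleting a column cannot increase $h(\mathcal T'',\cdot)$. Deleting a row increases it by at most $n_3d^3$, because $\mathcal T''$ has at most $d^3$ columns and so at most $n_3d^3$ equations are removed. Therefore

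$$N(k_0g+1)\le(Nk_0+r)g+rn_3d^4.$$

This gives $r\ge N/(g+n_3d^4)$. Taking $N=\lfloor k/k_0\rfloor$ completes the proof. ∎

The radical of $E$ is the kernel of the trace form of its regular representation. Step 3 thus also shows that well-posedness can be decided from $\mathcal G$ with polynomially many exact arithmetic operations.

### 4.1. Associative and Pseudoinverse Products

**Corollary 4.2 (Algebras of Tubes).** *The multiplication of a real or complex algebra $R$ is well posed if and only if $R$ is hereditary. If $R$ is commutative, this holds if and only if $R$ is a product of fields.*

*Proof.* Setting $u=1$ and then $v=1$ in (2.2) shows that the adjoint algebra is $R$. Since $R\otimes_RR=R$, the first claim is Theorem 4.1(c).

A commutative algebra is a product of local algebras. If the radical of a local algebra is projective, then it is free, and hence zero by dimension. Conversely, products of fields are hereditary. ∎

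Products of fields are exactly the $\star_{\mathbf M}$-algebras. Thus, among commutative algebras, the regularity axiom of [6] is equivalent to the existence of best approximations.

Next, for any $N\times n_3$ matrix $\mathbf M$, consider the *pseudoinverse product* proposed in [4],

$$u\star v=\mathbf M^\dagger(\mathbf Mu\odot\mathbf Mv).\tag{4.2}$$

If $\mathbf M$ consists of the first $n_3\ge2$ columns of a Fourier matrix of order $N\ge2n_3-1$, then (4.2) is multiplication in $\mathbb C[t]/(t^{n_3})$. By Corollary 4.2, this zero-padded product is ill posed. Time-invariant causal filters therefore fail, although the time-varying filters of Example 3.2 succeed. For real transforms, we have a complete criterion.

**Theorem 4.3 (Pseudoinverse Products).** *Let $\mathbf M\in\mathbb R^{N\times n_3}$.*

*(a) The product (4.2) is well posed if and only if the cubic form $\sum_{l}(\mathbf Mw)_l^3$ is a sum of cubes of linearly independent complex linear forms. In that case, its complexification is equivalent to a Hadamard product.*

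*(b) Let $3\le r<N$. For all $\mathbf B\in\mathbb R^{N\times r}$ outside a proper algebraic subset, and all $\mathbf C\in\mathbb R^{r\times n_3}$ of rank $r$, the product with $\mathbf M=\mathbf{BC}$ is ill posed.*

*Proof.* (a) The matrices $\mathbf M^\dagger$ and $\mathbf M^\top$ have the same kernel. Hence (4.2) is equivalent to $(u,v)\mapsto T(u,v,\cdot)$, where

$$T(u,v,w)=\sum_l(\mathbf Mu)_l(\mathbf Mv)_l(\mathbf Mw)_l.$$

If the cubic form has the stated shape, then $T$ is diagonal in a complex basis, and Theorem 4.1(d) applies. The case $T=0$ corresponds to the empty sum and is trivial.

Conversely, suppose that the product is well posed. Complexify and reduce it, so that $T$ is a symmetric form on a space $U=V$ and the product takes values in $U^*$. For $\phi\in E$, the expression $T(u,\phi v,w)=T(u\phi,v,w)$ is symmetric in $v$ and $w$. So the left action of $\phi$ can be moved between any two arguments of $T$. It follows that $u\phi=\phi u$, and then

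$$\phi\psi u=(u\phi)\psi=\psi\phi u.$$

Thus $E$ is commutative and hereditary, so $E\cong\mathbb C^q$. Its primitive idempotents split $U=\bigoplus_iU_i$, with $T(U_i,U_j,\cdot)=0$ for $i\ne j$. Injectivity of $U\otimes_EU\to U^*$ gives $\sum_i(\dim U_i)^2\le\sum_i\dim U_i$. Every $U_i$ is therefore a line, and $T$ is diagonal.

(b) For $\mathbf B$ of rank $r$, we have $\mathbf M^\dagger=\mathbf C^\dagger\mathbf B^\dagger$, so $\mathbf M$ and $\mathbf B$ define equivalent products. Put $\mathbf T(w)=\mathbf B^\top\operatorname{diag}(\mathbf Bw)\mathbf B$. If the product is well posed, then by (a) these matrices are simultaneously diagonalizable by a complex congruence. Hence

$$\mathbf T(w_1)\operatorname{adj}(\mathbf T(w_0))\mathbf T(w_2)$$

is symmetric for all $w_0,w_1,w_2$. This is a polynomial condition on $\mathbf B$, so it suffices to violate it once.

Let the rows of $\mathbf B$ be those of $\mathbf I_r$, followed by $\mathbf 1^\top$ and then zeros. Then $\mathbf T(w)=\operatorname{diag}(w)+(\mathbf 1^\top w)\mathbf 1\mathbf 1^\top$. Take $w_0=(1,\dots,1,1-r)^\top$, $w_1=\mathbf e_1-\mathbf e_2$, and $w_2=\mathbf e_1$. The $(1,2)$ and $(2,1)$ entries of $\mathbf T(w_1)\mathbf T(w_0)^{-1}\mathbf T(w_2)$ are $1$ and $-1$. ∎

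The choice $\mathbf C=\mathbf I$ covers tall transforms. The choice $\mathbf C=\mathbf B^\top$ covers the low-rank positive semidefinite transforms suggested in [4, Section 6]. The theorem concerns approximation by factored tensors $\mathcal X\star\mathcal Y$. Nuclear norm minimization in a redundant transform domain [5] is a different problem.

### 4.2. Comparison to CP and Block Term Decompositions

A product uses the same core $\mathcal G$ in every term. Now let $\mathcal G(\theta)$ be a nonzero polynomial map from $\theta\in\mathbb F^s$ to $\mathbb F^{d\times d\times n_3}$, of degree at most $g$. An *atom* is a restriction of some $\mathcal G(\theta)$. Let $\mathfrak S_k(n_1,n_2)$ be the set of sums of $k$ atoms of size $n_1\times n_2$.

The CP decomposition is the case $d=1$ and $\mathcal G(\theta)=\theta\in\mathbb F^{n_3}$. Block term decompositions [22] with a common block size are also of this form.

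**Theorem 4.4 (Well-Posed Formats Have One Generic Core).** *Suppose that $\mathfrak S_k(n_1,n_2)$ is closed for one triple with $k>gd^2$ and $n_1,n_2\ge kd$. Then there is a concise tensor $\mathcal Z$ such that $\mathcal G(\theta)$ and $\mathcal Z$ are restrictions of each other for all $\theta$ outside a proper algebraic subset. The product with structure tensor $\mathcal Z$ satisfies*

$$\mathfrak B_j\subseteq\mathfrak S_j\subseteq\overline{\mathfrak B_j}$$

*for all $j$ and all sizes. In particular, if every $\mathfrak S_j$ is closed, the least number of atoms in a decomposition equals the border rank under this product.*

*Proof.* **Step 1: Full atoms.** Let $d_1,d_2$ be the largest ranks of the mode-1 and mode-2 unfoldings of $\mathcal G(\theta)$. Both are attained at a common $\theta$, where we select $d_1$ independent rows and $d_2$ independent columns. The corresponding subtensor $\mathcal C(\theta)$ is concise on a nonempty Zariski open set $\Theta$. For $\theta\in\Theta$, the tensors $\mathcal C(\theta)$ and $\mathcal G(\theta)$ are restrictions of each other.

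Call a concise atom of size $d_1\times d_2$ *full*. By density of $\Theta$ and (2.1), each full atom is a limit of tensors isomorphic to tensors $\mathcal C(\theta)$ with $\theta\in\Theta$. Choose $\theta_0,\theta_1\in\Theta$ to minimize $h(\mathcal C(\theta_0),\mathcal C(\theta_1))$, and call the minimum $h_0$. Upper semicontinuity gives

$$h(\mathcal Z',\mathcal Z'')\ge h_0\quad\text{for all full atoms }\mathcal Z',\mathcal Z''.\tag{4.3}$$

**Step 2: Colliding cores.** Write $\mathcal C(\theta_0+t(\theta_1-\theta_0))=\sum_jt^j\mathcal C^{(j)}$. For a $k\times k$ matrix $\mathbf J$, consider the tensor with slices $\sum_j\mathbf J^j\otimes\mathcal C^{(j)}_\ell$. If $\mathbf J$ is diagonalizable over $\mathbb F$, this tensor is a sum of $k$ atoms.

A nilpotent Jordan block is a limit of such matrices. From now on, let $\mathbf J$ be that block and let $\mathcal T$ be its tensor. By closedness, $\mathcal T\in\mathfrak S_k$. Moreover, $\mathcal T$ is block upper triangular with $k$ concise diagonal blocks $\mathcal C^{(0)}$, so it is concise.

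Every atom has unfolding ranks at most $d_1,d_2$, so each term of $\mathcal T$ is a restriction of an atom of size $d_1\times d_2$. By (2.1),

$$\mathcal T\cong\mathcal Z_1\oplus\dots\oplus\mathcal Z_k\quad\text{with all }\mathcal Z_i\text{ full}.$$

**Step 3: Counting homomorphisms.** The space $\operatorname{Hom}(\mathcal C^{(0)},\sum_jt^j\mathcal C^{(j)})$ is the kernel of a polynomial matrix $\mathbf S(t)=\sum_jt^j\mathbf S_j$ with $q=d_1^2+d_2^2$ columns. At most $d_2^2$ of these columns depend on $t$. Likewise, $\operatorname{Hom}(\mathcal C^{(0)},\mathcal T)$ is the kernel of $\sum_j\mathbf J^j\otimes\mathbf S_j$.

Since $\mathbf S(1)$ has nullity $h_0$, some square submatrix of $\mathbf S(t)$ of order $q-h_0$ has nonzero determinant. That determinant has degree at most $gd^2$. By the Smith normal form, substituting $\mathbf J$ for $t$ in this submatrix gives a matrix of nullity at most $gd^2$. Hence

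$$\sum_ih(\mathcal C^{(0)},\mathcal Z_i)=h(\mathcal C^{(0)},\mathcal T)\le kh_0+gd^2<k(h_0+1).$$

Some $\mathcal Z=\mathcal Z_i$ therefore has $h(\mathcal C^{(0)},\mathcal Z)\le h_0$. Repeated use of Lemma 2.5(a) gives

$$\sum_jh(\mathcal Z_j,\mathcal Z)=h(\mathcal T,\mathcal Z)\le kh_0.$$

By (4.3), every term equals $h_0$. In particular, $h(\mathcal Z,\mathcal Z)=h_0$.

**Step 4: The generic core.** Take tensors $\mathcal Z^{(t)}\to\mathcal Z$, each isomorphic to some $\mathcal C(\theta)$ with $\theta\in\Theta$. The kernels $\operatorname{Hom}(\mathcal Z,\mathcal Z^{(t)})$ have dimension at least $h_0$, which is the dimension of the limiting kernel $\operatorname{Hom}(\mathcal Z,\mathcal Z)$. They therefore converge to it. Since it contains $(\mathbf I,\mathbf I)$, they eventually contain an invertible pair. Thus $\mathcal C(\theta_*)\cong\mathcal Z$ for some $\theta_*\in\Theta$.

By (4.3), the linear system defining $\operatorname{Hom}(\mathcal Z,\mathcal C(\theta))$ has its largest rank at $\theta_*$. Cramer's rule extends the invertible pair to a solution that is rational in $\theta$. It is defined and invertible outside a proper algebraic subset. This proves the first claim, and the inclusions follow by density. ∎

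**Example 4.5 (The Closure Is Needed).** Let $n_3=2$, and identify $\mathcal A$ with the matrix $\mathcal A_1+t\mathcal A_2$ over $R=\mathbb F[t]/(t^2)$. Take

$$\mathcal G(\theta)=\begin{bmatrix}\theta&t\\t&0\end{bmatrix}.$$

The atoms are the outer products over $R$ and the matrices $t\mathbf B$ with $\operatorname{rank}\mathbf B\le2$. By the Smith normal form, $\mathfrak S_k$ consists of the matrices whose image has $\mathbb F$-dimension at most $2k$, so it is closed. The generic core is the multiplication of $R$, which is ill posed. For instance, $\mathcal G(0)$ has border rank one and rank two over $R$.

## 5. Near-Optimal Compression under Path Products

We now compute compressed representations under a projected path product. As in [4], the squared error splits into the fixed projection error $\|\mathcal A\times_3(\mathbf I-\mathbf Q\mathbf Q^H)\|_F^2$ and an error in the transform domain. We therefore work with $A\in\Lambda(n_1\mathbf a,n_2\mathbf c)$.

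Given positive integers $w_j$, the *cost* of a multirank $\boldsymbol\rho$ is $\sum_jw_j\rho_j$. The cost equals the number of entries of the two factors when

$$w_j=n_1\sum_{\alpha:i\leadsto j}a_i+n_2\sum_{\beta:j\leadsto l}c_l.$$

Vertices at which this expression vanishes can be deleted.

For $\mathbf Z\succ0$ and $\mathbf K\succeq0$, the *parallel sum* $\mathbf Z:\mathbf K=\mathbf Z(\mathbf Z+\mathbf K)^{-1}\mathbf K$ is Hermitian and satisfies [23]

$$y^H(\mathbf Z:\mathbf K)y=\min_{y_1+y_2=y}\left(y_1^H\mathbf Zy_1+y_2^H\mathbf Ky_2\right).$$

Hence it is monotone in both arguments, and $0\preceq\mathbf Z:\mathbf K\preceq\mathbf K$. For $s\ge1$ and $\mathbf C$ of full column rank, the same formula gives

$$(s\mathbf Z):\mathbf K\preceq s(\mathbf Z:\mathbf K),\qquad \mathbf C^H(\mathbf Z:\mathbf K)\mathbf C\preceq(\mathbf C^H\mathbf Z\mathbf C):(\mathbf C^H\mathbf K\mathbf C).\tag{5.1}$$

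For a matrix $\mathbf N$ on $H_j$, let $[\mathbf N]_0$ and $[\mathbf N]_e$ be its diagonal blocks in (3.1). Given matrices $\mathbf Z_i$ on the spaces $H_i$, put $\widetilde{\mathbf Z}_j=\mathbf I\oplus\bigoplus_{e:i\to j}\mathbf Z_i$, always formed from their current values.

**Algorithm 5.1 (Truncated Path Factorization).**

**Inputs:** $A$, weights $w_j$, a tolerance $0<\tau<\|A\|_F^2$, and $\epsilon\in(0,1]$.

Put $\eta=\epsilon/5$ and $\delta=\eta/D$. For $\kappa'=1,2,4,\dots$, do the following.

1. Set $\lambda_j=\eta\tau w_j/\kappa'$ and $\mathbf Z_j=\mathbf I$ for all $j$.
2. Repeat the following sweep until $\mathbf Z_j\preceq(1+\delta)\mathbf Z_j^{\rm old}$ for all $j$.
   - Save $\mathbf Z_j^{\rm old}=\mathbf Z_j$ for all $j$.
   - For $j=p,\dots,1$, set $\mathbf K_j=\lambda_j^{-1}\big(\mathbf A_j\mathbf A_j^H+\sum_{e:j\to l}[\mathbf N_l]_e\big)$ and $\mathbf N_j=\lambda_j(\widetilde{\mathbf Z}_j:\mathbf K_j)$.
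   - For $j=1,\dots,p$, set $\mathbf Z_j=\widetilde{\mathbf Z}_j+\mathbf K_j$.
3. For $j=1,\dots,p$, compute orthonormal eigenpairs $(\sigma_i,q_i)$ of $\widetilde{\mathbf Z}_j^{-1/2}\mathbf K_j\widetilde{\mathbf Z}_j^{-1/2}$. Set $P_j=\widetilde P_j+\operatorname{span}\{\widetilde{\mathbf Z}_j^{1/2}q_i\mid\sigma_i>\delta\}$.
4. Form $B$ by projecting the columns of each $\mathbf A_j$ orthogonally onto $P_j$. If $\|A-B\|_F^2\le(1+\epsilon)\tau$, **return** $B$, factored as in Theorem 3.3.

**Theorem 5.2 (Near-Optimality of the Truncation).** *Let $\kappa$ be the least cost of an approximation to $A$ with squared error at most $\tau$. Algorithm 5.1 returns an approximation with squared error at most $(1+\epsilon)\tau$ and cost at most $83D^2\epsilon^{-2}\kappa$. The number of exact arithmetic operations and Hermitian eigendecompositions is polynomial in the size of $\Gamma$, $\sum_j(\dim H_j+n_2c_j)$, $1/\epsilon$, $\log\max_jw_j$, and $\log(\|A\|_F^2/\tau)$.*

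*Proof.* Let $D_j$ be the largest number of vertices on a path ending at $j$. We first record a bound on flows. If nonnegative numbers satisfy $R_j=s_j+\sum_{e:j\to l}f_e$ and $\sum_{e:i\to j}f_e\le R_j$ for all $j$, then

$$\sum_jR_j\le D\sum_js_j.\tag{5.2}$$

Indeed, $D_j\le D_l-1$ for each arrow $j\to l$, so $\sum_jD_jR_j\le D\sum_js_j+\sum_l(D_l-1)R_l$.

**Step 1: The sweeps terminate.** A sweep is a monotone function of $(\mathbf Z_j)$, and its output satisfies $\mathbf Z_j\succeq\mathbf I$. The iterates therefore increase.

Apply (5.2) with $R_j=\lambda_j\operatorname{tr}\mathbf K_j$, $s_j=\|\mathbf A_j\|_F^2$, and $f_e=\operatorname{tr}[\mathbf N_l]_e$ for $e:j\to l$. We obtain

$$\|\mathbf Z_j\|_2\le1+\sum_i\operatorname{tr}\mathbf K_i\le L,\qquad\text{where }L=1+\frac{D\kappa'\|A\|_F^2}{\eta\tau}.$$

Every sweep except the last increases $\sum_j\log\det\mathbf Z_j$ by at least $\log(1+\delta)$. There are thus at most $1+(\sum_j\dim H_j)\log L/\log(1+\delta)$ sweeps. At termination, monotonicity and (5.1) give

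$$(1+\delta)^{-1}\lambda_j(\widetilde{\mathbf Z}_j:\mathbf K_j)\preceq\mathbf N_j\preceq\lambda_j(\widetilde{\mathbf Z}_j:\mathbf K_j).\tag{5.3}$$

**Step 2: Comparison with any nested family.** For a subspace $P$, let the columns of $\mathbf C$ be an orthonormal basis of $P^\perp$. Define

$$t(P,\mathbf Z,\mathbf N)=\operatorname{tr}\big((\mathbf C^H\mathbf Z\mathbf C)^{-1}\mathbf C^H\mathbf N\mathbf C\big).$$

This is the trace of the compression of $\mathbf Z^{-1/2}\mathbf N\mathbf Z^{-1/2}$ to $\mathbf Z^{1/2}P^\perp$.

Let $(P_j)$ be any nested family, with increments $\rho_j$. Using the final matrices of the sweeps, set

$$R_j=\lambda_jt(P_j,\mathbf Z_j,\mathbf K_j),\qquad R'_j=t(\widetilde P_j,\widetilde{\mathbf Z}_j,\mathbf N_j),$$

$$s_j=t(P_j,\mathbf Z_j,\mathbf A_j\mathbf A_j^H),\qquad f_e=t(P_j,\mathbf Z_j,[\mathbf N_l]_e)\quad\text{for }e:j\to l.$$

The definition of $\mathbf K_j$ and the block structure of $\widetilde P_j$ and $\widetilde{\mathbf Z}_j$ give

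$$R_j=s_j+\sum_{e:j\to l}f_e,\qquad R'_j=\operatorname{tr}[\mathbf N_j]_0+\sum_{e:i\to j}f_e.$$

Put $\nu=\sum_j\operatorname{tr}[\mathbf N_j]_0$, which does not depend on the family. Summing over $j$ yields

$$\sum_js_j=\nu+\sum_j(R_j-R'_j).\tag{5.4}$$

By (5.3), (5.1), and the identity $\mathbf Z^{-1}(\mathbf Z:\mathbf K)=(\mathbf Z+\mathbf K)^{-1}\mathbf K$, we have

$$R'_j\le\lambda_jt(\widetilde P_j,\mathbf Z_j,\mathbf K_j)\le R_j+\lambda_j\rho_j.$$

The second inequality holds because $0\preceq\mathbf Z_j^{-1/2}\mathbf K_j\mathbf Z_j^{-1/2}\preceq\mathbf I$ and $P_j^\perp$ has codimension $\rho_j$ in $\widetilde P_j^\perp$.

**Step 3: Two choices of family.** First take the family that Theorem 3.3 assigns to an approximation of cost $\kappa$ and squared error at most $\tau$. Since $\mathbf Z_j\succeq\mathbf I$, we have $\sum_js_j\le\tau$. Thus (5.4) gives

$$\nu\le\tau+\sum_j\lambda_j\rho_j\le\tau(1+\eta\kappa/\kappa').$$

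Next take the zero family. From now on, $R_j$ and $s_j$ refer to this choice, and

$$s=\sum_js_j=\sum_j\operatorname{tr}(\mathbf A_j^H\mathbf Z_j^{-1}\mathbf A_j).$$

By (5.3), we have $(1-\delta)R_j\le R'_j\le R_j$. Hence (5.2) applies, and (5.4) gives $s\le\nu+\delta Ds$. We conclude that

$$\sum_jR_j\le Ds,\qquad s\le\frac{1+\eta\kappa/\kappa'}{1-\eta}\,\tau.\tag{5.5}$$

**Step 4: The error.** Now let $(P_j)$ be the family built by the algorithm. If $y\perp P_j$, then $y^H\mathbf K_jy\le\delta\,y^H\widetilde{\mathbf Z}_jy$. Also, the block of $y$ belonging to an arrow $i\to j$ is orthogonal to $P_i$. By induction on $j$,

$$y^H\mathbf Z_jy\le(1+\delta)^{D_j}\|y\|^2\le\exp(\eta)\|y\|^2.$$

Let $y$ be the projection of a column $x$ of $\mathbf A_j$ onto $P_j^\perp$. The Cauchy–Schwarz inequality gives $\|y\|^4=|y^Hx|^2\le(y^H\mathbf Z_jy)(x^H\mathbf Z_j^{-1}x)$. Therefore $\|y\|^2\le\exp(\eta)\,x^H\mathbf Z_j^{-1}x$, and summing gives $\|A-B\|_F^2\le\exp(\eta)s$.

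If $\kappa'\ge\kappa$, then (5.5) yields

$$\|A-B\|_F^2\le\exp(\eta)\frac{1+\eta}{1-\eta}\,\tau\le(1+5\eta)\tau.$$

The last inequality holds at $\eta=0$ and $\eta=1/5$, and in between by convexity. Since $\kappa\ge1$, the algorithm stops with $\kappa'<2\kappa$. Together with Step 1 and $\kappa\le\sum_jw_j\dim H_j$, this proves the operation count.

**Step 5: The cost.** At vertex $j$, we have $R_j/\lambda_j=\sum_i\sigma_i/(1+\sigma_i)$. At most $(1+1/\delta)R_j/\lambda_j$ of the eigenvalues exceed $\delta$. By (5.5), the returned cost is at most

$$\frac{\kappa'}{\eta\tau}\Big(1+\frac D\eta\Big)Ds\le\Big(1+\frac D\eta\Big)D\,\frac{\kappa'/\eta+\kappa}{1-\eta}\le\frac{3.3D^2\kappa}{\eta^2}\le\frac{83D^2\kappa}{\epsilon^2}.\qquad∎$$

## 6. Conclusions

We classified the real and complex bilinear products under which best low-rank approximations always exist. They are the path products and their real forms, up to equivalence. For real transforms, the pseudoinverse construction yields no well-posed product beyond Hadamard products and their real forms. New well-posed products come instead from coupling slices along an acyclic graph. In orthonormal coordinates, these products retain a QR factorization and admit compression with provable guarantees.

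Three questions remain open here. Theorem 4.4 shows that a well-posed format with polynomially parametrized cores computes a border rank, but it does not determine which border ranks arise. We do not know whether the dependence on depth in Theorem 5.2 is necessary. Finally, we have not tested path products numerically, and choosing the graph from data is a natural counterpart to choosing $\mathbf Q$ in [4].
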